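# Posterior-Moment Controls for Own-Cluster Reuse Bias in Orthogonal Panel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlling for a coordinate estimated from a unit's own history typically biases an orthogonal panel score at order $T^{-1}$. We show that a different control removes this bias to any polynomial order, without a correction term. The model is partially linear, with strictly exogenous outcome errors, a sub-Gaussian treatment history that has a smooth and informative likelihood, and an outcome function that is smooth in the coordinate. Controlling for the first $q$ posterior moments of the coordinate leaves a bias of order $T^{-(q+1)}$, up to a factor $\sqrt{\log T}$. The coordinate may have any distribution on a cube, and no exponential family is required. Under moment conditions and rate conditions on the learned controls and regressions, ordinary cross-fitting gives valid $\sqrt{NT}$ inference when $T=O(N)$ and $N\log T=o(T^{2q+1})$. In nondegenerate Gaussian designs with deterministic covariates, the order $T^{-(q+1)}$ is optimal among summaries of the same dimension whose level sets have bounded curvature. In those designs, no summary that omits the evaluated observation improves on $T^{-1}$.

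## 1 Introduction

An orthogonal panel score can be centered by the choice of its unit-level control. Zhou [Zho26] shows that a coordinate estimated from a unit's own history creates a drift of order $T^{-1}$, with a covariance channel and a curvature channel. Splitting the history removes the first channel and enlarges the second. Zhou therefore estimates both and subtracts them, for a tensor-spline estimator with a known dependence range and with $N$ proportional to $T$. This paper changes the control instead. For a suitable summary of the full history, the two channels cancel. So do the terms that follow them, up to any chosen order.

The first-order drift already suggests which summary to use. Let $Z_{it}=\alpha_i+\zeta_{it}$ measure a scalar coordinate, let $v_{it}$ be the treatment residual, and let $m$ and $h$ be the nuisance functions in the treatment and outcome equations. In terms of the long-run variance $\Omega_\zeta$ and long-run covariance $\Omega_{v\zeta}$, the coefficient in [Zho26, (5.4)] is

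$$B=\int \partial_a h(x,a)\,\{\Omega_\zeta\,\partial_a m(x,a)-\Omega_{v\zeta}\}\,dx\,da .$$

If $\partial_a m$ is a constant $\beta$, then $B$ vanishes for every $h$ exactly when $\Omega_{v\zeta}=\beta\Omega_\zeta$. This is also the condition under which the mean of $Z_{it}$ cannot be improved, as an estimator of $\alpha_i$, by combining it linearly with the treatment mean. The cancellation design in [Zho26, Section 7.1] has $\beta=5$ and $\Omega_{v\zeta}/\Omega_\zeta=5$. Its channels cancel because its coordinate leaves no such information unused.

An exact identity stands behind this observation. Suppose that covariates are deterministic and that the outcome depends on the coordinate through the natural parameter of the treatment. The score bias from controlling for any summary is then $T^{-1}$ times the symmetrized Kullback–Leibler information that the summary discards. Reuse carries no separate penalty.

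Our main result covers general outcomes. The controls are the posterior moments of $\alpha_i$ up to degree $q$, given the same history on which the score is evaluated. If that history has sub-Gaussian treatment errors and a smooth, informative likelihood, and $h$ is smooth in the coordinate, the bias is $O(T^{-(q+1)}\sqrt{\log T})$. Neither nuisance function needs to be smooth in the covariates. Without the likelihood condition, the bias is still $O(T^{-(q+2)/2}\sqrt{\log T})$. Under the learning-rate and moment conditions of Section 6, the usual cross-fitted estimator is then centered, and clustered standard errors are valid. The procedure uses no derivatives of the fitted functions and no lag sums. The moments can be computed from a model for the history or learned by regression on held-out measurements.

A converse determines how many controls are needed. Consider a scalar coordinate in a nondegenerate Gaussian design with deterministic covariates. Among $q$-dimensional summaries whose level sets have bounded curvature, the smallest worst-case bias has exact order $T^{-(q+1)}$. It is negligible at the panel rate if and only if $N=o(T^{2q+1})$. Summaries that omit the evaluated observation have worst-case bias of order at least $T^{-1}$, whatever their dimension. These bounds concern regression adjustment for a summary. They are not minimax bounds over all estimators.

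The closest work is by Arkhangelsky and Imbens [AI24], who extend the control-function ideas of [Mun78, AM05]. They show that group averages remove confounding exactly when covariates and treatment follow an exponential family with a known sufficient statistic. Their working paper also considers posterior type probabilities in a finite mixture, and it leaves the choice of statistics open. Nagasawa [Nag18] uses the whole conditional distribution of a proxy as a control function, and Clarke and Polselli [CP26] combine unit averages with machine learning. We treat continuous heterogeneity outside exponential families, where an exact sufficient statistic of fixed dimension is generally unavailable.

Other approaches modify the estimator. Analytical corrections and adjusted moments remove leading terms [HN04, Hua26, FK26, Zho26]. Higher-order orthogonal scores [BJW26, BJNW26] and approximate operator inversion [BDPW26] reach higher orders in models described by a parametric likelihood or by finitely many moment conditions. Here the score remains that of [CCD⁺18], and the regressions are nonparametric.

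Several ingredients have earlier sources. Conditional means and variances replace mismeasured regressors in regression calibration [CS90], and learned posterior means serve as summaries in approximate Bayesian computation [FP12]. Higher-order approximate sufficiency of likelihood derivatives is classical [Efr75, Mic78, Ama85]; see [HT18] for a version that counts bits. Our identity parallels the formula for the generalization error of the Gibbs algorithm [ABT⁺21]. The step that produces our rate is different. We use moment matching twice, once to obtain approximate sufficiency and once more to roughly double the exponent that sufficiency alone provides.

Section 2 sets out the model. Section 3 gives the identity, and Section 4 proves the bias bound. Section 5 gives the converse. Section 6 treats inference, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Model and Orthogonal Score

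### 2.1 Panel model and unit summaries

Units are independent and identically distributed, and we omit the index $i$ when possible. The coordinate $\alpha$ has an arbitrary distribution $\pi$ on $A=[0,1]^k$. For $t=1,\dots,T$,

$$D_t=m(X_t,\alpha)+v_t, \tag{2.1}$$

$$Y_t=\theta_0D_t+h(X_t,\alpha)+\varepsilon_t,\qquad \mathbb E[\varepsilon_t\mid H,\alpha]=0. \tag{2.2}$$

The *history* is $H=(X_t,D_t,Z_t)_{t\le T}$, where $Z_t$ contains any auxiliary measurements and may be absent. Covariates may depend on $\alpha$. A *summary* is a measurable function $S=S(H)$.

Fix an integer $q\ge1$. For $f\in C^{q+1}(A)$, write

$$[f]=\max_{1\le|\gamma|\le q+1}\ \sup_{a\in A}|\partial^\gamma f(a)| .$$

Let $\mathcal H_q$ be the set of functions $h$ with $|\partial_a^\gamma h(x,a)|\le1$ for all $x$, $a$, and $0\le|\gamma|\le q+2$. The bound 1 is a normalization. All distributions may vary with $T\ge2$. Constants $c,C$ depend only on $k$, $q$, and the constants in the assumptions. We write $\|\cdot\|_r$ for the $L^r$ norm. For a dated array it includes the average over $t$, so that $\|v\|_r^r=T^{-1}\sum_t\mathbb E|v_t|^r$.

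### 2.2 The orthogonal score and its adjusted target

Let $\tau$ be an independent uniform date, and define the pooled regressions

$$\bar m(x,s)=\mathbb E[D_\tau\mid X_\tau=x,S=s],\qquad \bar h(x,s)=\mathbb E[h(X_\tau,\alpha)\mid X_\tau=x,S=s].$$

Write $\bar m_t=\bar m(X_t,S)$. The partialling-out score with controls $(X_t,S)$ has the population root

$$\theta_S=\theta_0+\frac{b_S(h)}{J_S},\qquad b_S(h)=\frac1T\sum_{t=1}^T\mathbb E[(D_t-\bar m_t)\,h(X_t,\alpha)],\qquad J_S=\|D-\bar m\|_2^2, \tag{2.3}$$

provided that $J_S>0$. The score bias $b_S(h)$ includes both reuse channels and all higher-order terms. It remains when the regressions are learned perfectly.

### 2.3 Conditions on the history

**Assumption 2.1 (Informative history).**

(i) *Localization.* Some function $\check\alpha$ of $H$ satisfies $\|\check\alpha-\alpha\|_r\le C_rT^{-1/2}$ for every $r<\infty$.

(ii) *Treatment equation.* The function $m$ is bounded by $C$ and is $C$-Lipschitz in $a$. For every $u\in\mathbb R^T$,
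$$\mathbb E[\exp(u^\top v)\mid\alpha,X_1,\dots,X_T]\le\exp(\sigma^2|u|^2/2).$$

The error conditions of the benchmark in [Zho26] are sufficient. Those errors are bounded, centered, finite-range dependent, and independent of the covariates, and one can take $\check\alpha$ to be the mean of $Z_t$. No bound on the dependence range has to be supplied.

**Assumption 2.2 (Smooth likelihood).** Given $\alpha=a$, the history has a positive density $\exp\{L_H(a)\}$ with respect to a fixed measure, with $L_H\in C^{q+1}(A)$. There are deterministic functions $\bar L_b\in C^{q+1}(A)$, $b\in A$, such that

$$[\bar L_b-\bar L_{b'}]\le CT|b-b'|,\qquad \big\|\,[L_H-\bar L_\alpha]\,\big\|_r\le C_r\sqrt T\quad\text{for every }r<\infty .$$

The natural choice is $\bar L_b=\mathbb E[L_H\mid\alpha=b]$. By the chaining bound in Appendix A.1, the assumption holds for independent dates when the one-period log density has $q+2$ bounded derivatives in $a$. It also holds for $H=D$ with deterministic covariates, $m\in\mathcal H_q$, and Gaussian errors whose covariance matrix has eigenvalues in $[c,C]$. The likelihood must exist, but it need not be known.

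## 3 Reuse Bias as Lost Information

Write $\Pi_H$ and $\Pi_S$ for the conditional laws of $\alpha$ given $H$ and given $S$.

**Proposition 3.1 (Exact bias identity).** *Suppose that the covariates $x_1,\dots,x_T$ are deterministic and distinct and that $H=D$ is integrable. Given $\alpha=a$, let $D$ have density $\exp\{\sum_td_t\,\eta(x_t,a)-\kappa(a)\}$ with respect to a fixed measure, with $\eta$ and $\kappa$ bounded. Then, for every $T$ and every summary,*

$$T\,b_S(\eta)=\mathbb E\,\mathrm{KL}(\Pi_H\|\Pi_S)+\mathbb E\,\mathrm{KL}(\Pi_S\|\Pi_H). \tag{3.1}$$

The two terms are the conditional mutual information and the conditional lautum information [PV08] between $\alpha$ and $H$ given $S$. The function $\eta$ is unrestricted in $a$. The proposition therefore covers binary treatments that are independent across dates, with $\eta$ equal to the log odds. It also covers serially correlated Gaussian treatments with a fixed covariance matrix.

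The right side of (3.1) is zero exactly when $\Pi_H=\Pi_S$. In that case $b_S(h)=0$ for every $h$, which is the Mundlak mechanism. Otherwise the outcome $h=\eta$ has a strictly positive bias. Appendix A.2 gives the proof.

## 4 Posterior-Moment Controls

### 4.1 The main bound

Collect the posterior moments of degree at most $q$ in

$$\mu(H)=\big(\mathbb E[\alpha^\gamma\mid H]\big)_{1\le|\gamma|\le q}\in\mathbb R^{p_q},\qquad p_q=\binom{k+q}{k}-1 .$$

For a scalar coordinate, $p_q=q$. The quality of a summary is measured by

$$\delta_S=\big\|\mu(H)-\mathbb E[\mu(H)\mid S]\big\|_2 .$$

This is the error in recovering the posterior moments from $S$. It excludes the posterior uncertainty about $\alpha$ itself, and it can be zero.

**Theorem 4.1 (Bias of an arbitrary summary).** *Suppose Assumption 2.1 holds and $h\in\mathcal H_q$. Set $r_T=T^{-(q+1/2)}$ if Assumption 2.2 holds, and $r_T=T^{-(q+1)/2}$ otherwise. If $S$ takes at most $M$ values, then*

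$$|b_S(h)|\le C\left\{\sqrt{\frac{\log(eM)}T}+\delta_S\right\}(\delta_S+r_T), \tag{4.1}$$

*and $\|m-\bar m\|_2$ is at most $C$ times the expression in braces. If the covariates are deterministic, (4.1) holds for every summary with $\log(eM)$ replaced by one. The constant does not depend on $S$.*

The restriction to $M$ values prevents the controls from revealing individual treatment residuals. Rounding to a polynomially fine grid is enough. Since $J_S^{1/2}\ge\|v\|_2-\|m-\bar m\|_2$, the bound transfers to $\theta_S-\theta_0$ when $\|v\|_2\ge c$ and the expression in braces tends to zero.

**Corollary 4.2 (Bias with posterior moments).** *Suppose Assumptions 2.1 and 2.2 hold. Let $S$ be $\mu(H)$ rounded to multiples of $T^{-(q+1)}$.*

(i) *For $h\in\mathcal H_q$, $\;|b_S(h)|\le CT^{-(q+1)}\sqrt{\log T}$.*

(ii) *For every measurable $h$ with $|h|\le1$, $\;|b_S(h)|\le CT^{-q/2}$.*

(iii) *Both bounds remain valid if the moments are computed under a working prior $\tilde\pi$ such that $w=d\pi/d\tilde\pi$ satisfies $c\le w\le C$ and $[w]\le C$.*

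Part (ii) gives every polynomial order without any smoothness of the outcome. By part (iii), a flat prior can be used whenever $\alpha$ has a smooth positive density on $A$.

### 4.2 Why moment matching doubles the order

Draw a second history $H'$ from the law of $H$ given $S$, and let $\Pi,\Pi'$ be the two posteriors. The bias has the representation

$$b_S(h)=\mathbb E\int F\,d(\Pi-\Pi'),\qquad F(a)=\frac1T\sum_t(D_t-\bar m_t)\,h(X_t,a). \tag{4.2}$$

Suppose that the posteriors have the same first $q$ moments. A Taylor polynomial of degree $q$ then integrates to zero against $\Pi-\Pi'$. With $\mathsf d$ denoting their Hellinger distance, a smooth function $f$ satisfies

$$\Big|\int f\,d(\Pi-\Pi')\Big|\lesssim[f]\;T^{-(q+1)/2}\,\mathsf d .$$

Apply this first to $f=L_H-L_{H'}$, whose derivatives have order $\sqrt T$. The left side is then the symmetrized divergence, which is at least $4\mathsf d^2$. Hence $\mathsf d\lesssim T^{-q/2}$. Apply it again to $F$, an average of residuals whose derivatives have order about $T^{-1/2}$. The three factors multiply to $T^{-1/2}T^{-(q+1)/2}T^{-q/2}=T^{-(q+1)}$. Lemma A.1 makes this argument exact. It uses no Laplace expansion, so the prior can be irregular.

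### 4.3 Feedback and heterogeneous effects

Without the averaging over dates, the same argument applies to other scores at a cost of half an order.

**Proposition 4.3 (Approximate balance).** *Let $H$ be any observed information that contains a covariate $X$ and satisfies Assumptions 2.1(i) and 2.2. Let $w$ be a function of $H$ with $\mathbb E[w\mid X,S]=0$. For every $g\in\mathcal H_q$,*

$$|\mathbb E[w\,g(X,\alpha)]|\le C\|w\|_2\,\{\delta_S+T^{-(q+1/2)}\}.$$

For a model with feedback, let $H$ contain everything observed up to and including $D_t$, including past outcomes. Suppose that $\mathbb E[\varepsilon_t\mid H,\alpha]=0$ and that the two assumptions hold with $t$ in place of $T$. With $w=D_t-\mathbb E[D_t\mid X_t,S]$, the date-$t$ score has bias $O(\delta_S+t^{-(q+1/2)})$.

For a binary treatment with heterogeneous effects, let $\mathbb E[Y_t\mid H,\alpha]=g(D_t,X_t,\alpha)$ with $g(1,\cdot,\cdot)\in\mathcal H_q$. Suppose that $e_t=\mathbb P(D_t=1\mid X_t,S)\ge c$. With $w=D_t/e_t-1$, the proposition bounds the bias of the weighted mean $\mathbb E[D_tY_t/e_t]$ for $\mathbb E[g(1,X_t,\alpha)]$.

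## 5 How Many Controls Are Needed

### 5.1 A Gaussian design and regular summaries

Write $\mathbf m(a)=(m(x_t,a))_{t\le T}$. Fix a closed cube $A_0$ of positive volume in the interior of $A$.

**Assumption 5.1 (Nondegenerate Gaussian design).**

(i) *Sampling.* The covariates are deterministic and distinct, $H=D$, and $v\sim\mathcal N(0,I_T)$ is independent of $\alpha$. The density of $\alpha$ on $A$ lies in $[c,C]$.

(ii) *Identification.* The function $m$ belongs to $\mathcal H_q$, and $|\mathbf m(a)-\mathbf m(b)|\ge c\sqrt T|a-b|$ on $A$.

(iii) *Nondegeneracy.* For $a\in A_0$, the Gram matrix of the vectors $T^{-1/2}\partial^\gamma\mathbf m(a)$, $1\le|\gamma|\le q+1$, is at least $cI$.

For example, $k=1$, $x_t=t/T$, and $m(x,a)=e^{xa-1}$ satisfy parts (ii) and (iii) for every $q$ and all large $T$.

A single measurable scalar can encode any number of moments, so a statement about dimension requires some regularity. We restrict the curvature of the level sets, and only on a set of nonvanishing probability.

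**Definition 5.2 (Regular summary).** A map $S:\mathbb R^T\to\mathbb R^p$ is *$R$-regular* if there are an open set $O$ and a measurable cutoff $\chi(a,y)\in[0,1]$ with the following properties.

(i) On $O$, the map $S$ is $C^2$ and its Jacobian has constant rank. Let $P(y)$ project orthogonally onto the row space of the Jacobian.

(ii) The function $\chi(a,\cdot)$ is locally Lipschitz, has closed support contained in $O$, and vanishes if $a\notin A_0$.

(iii) Evaluated at $(\alpha,D)$, with derivatives in $y$ and Frobenius norms,

$$\mathbb E\chi\ge1/R,\qquad \mathbb E\big[|\nabla\chi|^2+\chi^2\|\nabla P\|^2\big]\le R .$$

The definition is invariant to smooth reparametrization of $S$. Linear summaries have $\nabla P=0$. Averages $T^{-1}\sum_t\varphi(x_t,D_t)$ are regular when $\varphi$ has bounded, continuous second derivatives in $D_t$ and the sample Gram matrix of its first derivatives stays bounded below.

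### 5.2 The exact order

**Theorem 5.3 (Optimality of posterior moments).** *Suppose Assumption 5.1 holds and $p_q\le p<p_{q+1}$. The following statements hold for all large $T$.*

(i) *For each $R$ there is $c_R>0$ such that every $R$-regular summary with values in $\mathbb R^p$ has $\theta_S-\theta_0\ge c_RT^{-(q+1)}$ when $h=m$.*

(ii) *The summary $S=\mu(H)$ is $R_0$-regular for some $R_0$ that does not depend on $T$, and $\sup_{h\in\mathcal H_q}|\theta_S-\theta_0|\le CT^{-(q+1)}$.*

(iii) *Suppose that date $t$ is instead adjusted for a function $S_t$ of $(D_s)_{s\ne t}$, of any dimension and regularity. When $h=m$, the resulting target exceeds $\theta_0$ by at least $c/T$.*

Thus $p_q$ controls attain the order $T^{-(q+1)}$, and further regular controls cannot improve it until their number reaches $p_{q+1}$. Table 1 gives the scalar case.

*Table 1: Worst-case bias for a scalar coordinate under Assumption 5.1*

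| Unit-level controls | Order of bias | Bias is $o((NT)^{-1/2})$ |
|---|---|---|
| Any summary omitting date $t$ | at least $T^{-1}$ | only if $N=o(T)$ |
| Posterior mean | $T^{-2}$ | iff $N=o(T^3)$ |
| Posterior mean and variance | $T^{-3}$ | iff $N=o(T^5)$ |
| First $q$ posterior moments | $T^{-(q+1)}$ | iff $N=o(T^{2q+1})$ |

At first order, cancellation can be characterized without a curvature condition.

**Corollary 5.4 (The drift vanishes exactly for efficient summaries).** *Suppose Assumption 5.1(i)–(ii) holds with $q=1$, and $\|\alpha-\mathbb E[\alpha\mid S]\|_4=O(T^{-1/2})$. Then $\sup_{h\in\mathcal H_1}|b_S(h)|=o(T^{-1})$ if and only if*

$$\mathbb E|\alpha-\mathbb E[\alpha\mid S]|^2-\mathbb E|\alpha-\mathbb E[\alpha\mid H]|^2=o(T^{-1}).$$

Appendix B proves both results.

## 6 Feasible Inference

### 6.1 The estimator and its standard error

Return to the model of Section 2. Partition the units into a fixed number of folds of comparable size. For each fold, use the other folds to choose the summary map and to learn regressions $\hat m$ and $\hat\ell$ of $D_t$ and $Y_t$ on $(X_t,S)$. Each evaluated unit supplies its full history to its own summary. With fitted values $\hat m_{it},\hat\ell_{it}$, set

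$$\hat J=\frac1{NT}\sum_{i,t}(D_{it}-\hat m_{it})^2,\qquad \hat\theta=\frac1{NT\hat J}\sum_{i,t}(D_{it}-\hat m_{it})(Y_{it}-\hat\ell_{it}),$$

$$\hat\psi_i=\frac1T\sum_t(D_{it}-\hat m_{it})\{Y_{it}-\hat\ell_{it}-\hat\theta(D_{it}-\hat m_{it})\},\qquad \hat\sigma^2=\frac{T}{N\hat J^2}\sum_i\hat\psi_i^2 .$$

Write $\hat g=\hat\ell-\theta_0\hat m$ and $\Phi=T^{-1/2}\sum_tv_t\varepsilon_t$. Norms of fitted objects refer to a new unit, conditional on the training folds.

**Assumption 6.1 (Moments and learning rates).** The following conditions hold in every fold.

(i) *Errors.* $\mathbb E[\varepsilon\varepsilon^\top\mid H,\alpha]\preceq CI_T$, $\;\mathbb E\Phi^4\le C$, $\;\mathbb E\Phi^2\ge c$, and $V_T:=\|v\|_2^2\ge c$.

(ii) *Summary.* $S$ takes at most $T^C$ values, and $\delta_S=o_p((N\log T)^{-1/2})$.

(iii) *Product rate.* $\|\hat m-\bar m\|_2\,\|\hat g-\bar h\|_2=o_p((NT)^{-1/2})$.

(iv) *Consistency.* With $e_m=\|\hat m-m\|_4$ and $e_h=\|\hat g-h\|_4$,
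$$e_m+e_h\sqrt{\log T}+e_me_h\sqrt T=o_p(1).$$

Part (iii) is the usual product condition, stated for regressions on observed controls. Part (iv) compares the fits with the functions at the true coordinate, and errors of order $o_p(T^{-1/4})$ suffice.

**Theorem 6.2 (Inference without correction).** *Suppose Assumptions 2.1, 2.2, and 6.1 hold and $h\in\mathcal H_q$. Let $T\to\infty$ with $T=O(N)$ and $N\log T=o(T^{2q+1})$. Then*

$$\sqrt{NT}(\hat\theta-\theta_0)=\frac1{V_T\sqrt{NT}}\sum_{i,t}v_{it}\varepsilon_{it}+o_p(1),\qquad \frac{\sqrt{NT}(\hat\theta-\theta_0)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1).$$

*Without Assumption 2.2, the conclusions hold if $N\log T=o(T^{q+1})$.*

The influence function is that of the infeasible estimator that knows $\alpha_i$, $m$, and $h$. With $q=1$, the second statement covers $N\asymp T$ without a likelihood condition.

### 6.2 Obtaining the moments

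If the likelihood is known, the summaries in Corollary 4.2 satisfy Assumption 6.1(ii) under the growth condition $N\log T=o(T^{2q+1})$. Otherwise the moments can be learned, because they are regression functions of observable labels.

Suppose that $Z_t$ is bounded with conditional mean $\alpha$ and that, given $\alpha$, the data are finite-range dependent. Reserve $T'\le T$ additional dates, and divide them into $q$ blocks of comparable size, buffered from one another and from $H$. Products of block means give labels $\Lambda$ with $\mathbb E[\Lambda\mid H,\alpha]=(\alpha^\gamma)_\gamma$. Let the pilot $\check\mu(H)$ consist of the monomials of the mean of $Z_t$ in $H$. Hoeffding's inequality gives

$$\mathbb E[\Lambda\mid H]=\mu(H),\qquad \mathbb P(|\Lambda-\check\mu(H)|>x)\le Ce^{-cT'x^2}. \tag{6.1}$$

**Proposition 6.3 (Learned moments).** *Suppose (6.1) holds for $n$ training units. Let $\mathcal V$ be a $K$-dimensional linear space of functions of $H$, and set $a_K=\inf_{f\in\mathcal V^{p_q}}\|\mu-\check\mu-f\|_2$. The truncated least-squares fit $\hat\mu$ of Appendix C.2 satisfies*

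$$\mathbb E\|\hat\mu-\mu\|_2^2\le C\left\{a_K^2+\frac{K\log^2(nT)}{nT'}\right\}.$$

Take $n\asymp N$ and round $\hat\mu$ to multiples of $T^{-(q+1)}$. Under either growth condition of Theorem 6.2, Assumption 6.1(ii) then holds if $K\log^3T=o(T')$ and $a_K^2=o(1/(N\log T))$. The number of reserved dates can be $o(T)$. The approximation condition on $\mathcal V$ is an assumption.

## 7 Conclusion

The drift from a generated coordinate reflects information that the control leaves unused. Under a smooth likelihood and a smooth outcome, each additional degree of posterior moments removes a further power of $T$ from the bias of the unmodified orthogonal score. In the Gaussian design, no regular summary of the same dimension does better. Excluding the evaluated observation gives up every gain beyond $T^{-1}$.

The results have three limits. The converse is proved for Gaussian treatments with deterministic covariates. The inference theorem assumes learning rates and does not derive them for a particular learner. Under feedback, we bound the population bias but do not establish a limit distribution.

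**Appendix roadmap.** Appendix A proves the identity, the comparison of two posteriors, and the upper bounds. Appendix B proves the converse and the regularity of the posterior moments. Appendix C treats cross-fitting and learned moments.

## A The Identity and the Upper Bounds

### A.1 Standard inequalities and a coupling

Let $\mathsf d(\Pi,\Pi')^2=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2\le2$. We use $\mathsf d^2\le\mathrm{KL}$ and

$$4\mathsf d^2\le\int\log\frac{d\Pi}{d\Pi'}\,d(\Pi-\Pi'),\qquad \Big|\int f\,d(\Pi-\Pi')\Big|\le\mathsf d\,\Big\{2\int f^2\,d(\Pi+\Pi')\Big\}^{1/2}. \tag{A.1}$$

The first inequality follows from $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$. The second is Cauchy–Schwarz.

We also use the following *chaining bound*, a consequence of Dudley's inequality [Ver18, Theorem 8.1.6]. Let $\Xi(a)$, $a\in A$, have continuous paths. If $\Xi(a)$ and $\{\Xi(a)-\Xi(b)\}/|a-b|$ are centered and sub-Gaussian with variance proxy $s^2$, then $\|\sup_A|\Xi|\,\|_r\le C_rs$ for every $r<\infty$.

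Throughout Appendix A, $H'$ is drawn from the law of $H$ given $S$, conditionally independently of $(\alpha,H)$. Put $\Pi=\Pi_H$ and $\Pi'=\Pi_{H'}$. The pair $(H,H')$ is exchangeable, and

$$\mathbb E[\Pi'\mid H]=\mathbb E[\Pi\mid S]=\Pi_S. \tag{A.2}$$

### A.2 Proof of Proposition 3.1

Write $\boldsymbol\eta(a)=(\eta(x_t,a))_t$. Distinct covariates give $\bar m_t=\mathbb E[D_t\mid S]$. By (A.2) and exchangeability,

$$T\,b_S(\eta)=\mathbb E\int\langle D,\boldsymbol\eta\rangle\,d(\Pi-\Pi')=\frac12\,\mathbb E\int\langle D-D',\boldsymbol\eta\rangle\,d(\Pi-\Pi').$$

By Bayes' formula, $\langle D-D',\boldsymbol\eta(a)\rangle$ differs from $\log(d\Pi/d\Pi')(a)$ by a term free of $a$. Hence

$$T\,b_S(\eta)=\tfrac12\mathbb E\{\mathrm{KL}(\Pi\|\Pi')+\mathrm{KL}(\Pi'\|\Pi)\}=\mathbb E\,\mathrm{KL}(\Pi\|\Pi').$$

This quantity is finite because $\eta$ is bounded and $D$ is integrable. Now write

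$$\mathrm{KL}(\Pi\|\Pi')=\mathrm{KL}(\Pi\|\Pi_S)+\int\log\frac{d\Pi_S}{d\Pi'}\,d\Pi .$$

Given $H'$, the last term has expectation $\mathrm{KL}(\Pi_S\|\Pi')$. Since $(S,\Pi')$ has the law of $(S,\Pi)$, identity (3.1) follows. ∎

### A.3 Comparison of two posteriors

For two posteriors $\Pi,\Pi'$, let $\bar a,\bar a'$ be their means and let $\Delta$ be the Euclidean distance between their moment vectors. Define

$$\rho=\sup_{[f]\le1}\Big|\int f\,d(\Pi-\Pi')\Big|,$$

$$Q=1+\int(\sqrt T|a-\bar a|)^{2q+2}\,d\Pi+\int(\sqrt T|a-\bar a'|)^{2q+2}\,d\Pi'.$$

Under Assumption 2.2, also define $G=T^{-1/2}\{[L_H-\bar L_{\bar a}]+[L_{H'}-\bar L_{\bar a'}]\}$.

**Lemma A.1 (Two histories).** *For any common prior on $A$ and any two histories,*

$$\rho\le C\{\Delta+T^{-(q+1)/2}Q^{1/2}\,\mathsf d\}. \tag{A.3}$$

*Under Assumption 2.2, in addition,*

$$\mathsf d^2\le C(\sqrt T\,G+T\Delta)\,\rho, \tag{A.4}$$

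$$\rho\le C\{\Delta+T^{-(q+1/2)}Q(G+Q)\}. \tag{A.5}$$

*Proof.* Let $[f]\le1$, and expand $f$ to degree $q$ at $\bar a$. In the monomials $a^\gamma$, the nonconstant coefficients of the Taylor polynomial are bounded by $C$. Its integral against $\Pi-\Pi'$ is therefore at most $C\Delta$ in absolute value. The remainder is bounded by $C|a-\bar a|^{q+1}$. Since $|\bar a-\bar a'|\le\Delta$,

$$\int|a-\bar a|^{2q+2}\,d(\Pi+\Pi')\le C\{T^{-(q+1)}Q+\Delta^{2q+2}\}.$$

The second inequality in (A.1), together with $\mathsf d\le\sqrt2$ and $\Delta\le C$, gives (A.3).

Next, $\log(d\Pi/d\Pi')$ equals $L_H-L_{H'}$ up to a constant. The first inequality in (A.1) gives $4\mathsf d^2\le[L_H-L_{H'}]\rho$. Assumption 2.2 gives $[L_H-L_{H'}]\le\sqrt TG+CT\Delta$. This proves (A.4).

Substitute (A.4) in (A.3) and use $\sqrt{xy}\le(x+y)/2$:

$$\rho\le C\Delta+\frac\rho2+CT^{-(q+1)}Q(\sqrt TG+T\Delta).$$

Since $\rho$ is finite, $\rho\le C\{\Delta+T^{-(q+1/2)}QG+T^{-q}Q\Delta\}$. If $T^{-q}Q\le1$, the last term is at most $\Delta$. Otherwise it is at most $CT^{-2q}Q^2$. As $2q\ge q+1/2$, this proves (A.5). ∎

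We now take moments under the true prior. Jensen's inequality and Assumption 2.1(i) give

$$\|\alpha-\bar a\|_r\le2\|\alpha-\check\alpha\|_r\le C_rT^{-1/2}. \tag{A.6}$$

A second application of Jensen's inequality shows that $Q$ has bounded moments of every order. The same holds for $G$, because $[L_H-\bar L_{\bar a}]\le[L_H-\bar L_\alpha]+CT|\alpha-\bar a|$. The coupling gives $\|\Delta\|_2=\sqrt2\,\delta_S$. By (A.3) without Assumption 2.2, and by (A.5) with it,

$$\|\rho\|_2\le C(\delta_S+r_T). \tag{A.7}$$

### A.4 Proofs of Theorem 4.1 and Proposition 4.3

*Representation.* The residual $D_t-\bar m_t$ is a function of $H$, so $b_S(h)=\mathbb E\int F\,d\Pi$ with $F$ as in (4.2). By (A.2),

$$\mathbb E\int F\,d\Pi'=\frac1T\sum_t\mathbb E\Big[(D_t-\bar m_t)\int h(X_t,a)\,d\Pi_S(a)\Big]=0,$$

because the inner integral is a function of $(X_t,S)$. This proves (4.2). Consequently,

$$|b_S(h)|\le\big\|[F]\big\|_2\,\|\rho\|_2. \tag{A.8}$$

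The same argument applies to $F=w\,g(X,\cdot)$, for which $[F]\le|w|$. Together with (A.7), this proves Proposition 4.3.

*Size of $F$.* Write $D_t-\bar m_t=v_t+\{m(X_t,\alpha)-\bar m_t\}$. Condition on $\alpha$ and the covariates, and apply the chaining bound to $T^{-1}\sum_tv_t\,\partial_a^\gamma h(X_t,a)$ for each $|\gamma|\le q+1$. Assumption 2.1(ii) and $h\in\mathcal H_q$ give the variance proxy $C/T$. Hence

$$\big\|[F]\big\|_2\le CT^{-1/2}+\|m-\bar m\|_2. \tag{A.9}$$

Let $a_S=\mathbb E[\alpha\mid S]$ and $\phi(x,s)=\mathbb E[v_\tau\mid X_\tau=x,S=s]$. Then $\bar m-\phi$ is the $L^2$ projection of $m(X_\tau,\alpha)$ on $(X_\tau,S)$. Comparing it with $m(X_\tau,a_S)$ and using (A.6) gives

$$\|m-\bar m\|_2\le C\|\alpha-a_S\|_2+\|\phi\|_2\le C(T^{-1/2}+\delta_S)+\|\phi\|_2. \tag{A.10}$$

For each of the $M$ values $s$, put

$$E_s=\sigma^{-2}\sum_t\{v_t\phi(X_t,s)-\phi(X_t,s)^2/2\}.$$

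Assumption 2.1(ii) gives $\mathbb E e^{E_s}\le1$. By Jensen's inequality, $\mathbb E E_S\le\log\sum_s\mathbb Ee^{E_s}\le\log M$. The definition of $\phi$ gives $\mathbb EE_S=T\|\phi\|_2^2/(2\sigma^2)$. Therefore $\|\phi\|_2^2\le2\sigma^2\log M/T$. Combining this with (A.7)–(A.10) proves (4.1) and the bound on $\|m-\bar m\|_2$.

*Deterministic covariates.* Replacing $\bar m_t$ by $m(x_t,a_S)$ changes $F$ by a function of $(S,a)$. By (A.2), the expected integral of such a function against $\Pi-\Pi'$ is zero. After this replacement, (A.9) becomes $\|[F]\|_2\le C(T^{-1/2}+\delta_S)$, with no restriction on $S$. ∎

### A.5 Proof of Corollary 4.2

The rounded summary has $\log M\le C\log T$. The proofs of parts (i) and (ii) use only this fact and $\delta_S\le CT^{-(q+1/2)}$.

Part (i) follows from Theorem 4.1. For part (ii), inequalities (A.4) and (A.7) give

$$\mathbb E\mathsf d^2\le C(\sqrt T+T\delta_S)\,\|\rho\|_2\le CT^{-q}.$$

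Since $\sup|F|\le T^{-1}\sum_t|D_t-\bar m_t|$, equations (4.2) and (A.1) give $|b_S(h)|\le2\|D\|_2\|\mathsf d\|_2\le CT^{-q/2}$.

For part (iii), mark quantities computed under $\tilde\pi$ with a tilde. The bounds on $w$ give $\tilde\Pi\le C\Pi$. Hence the working posterior has the same concentration as the true one, and its mean is within $C\int|a-\bar a|\,d\Pi$ of $\bar a$. Thus $\tilde Q$ and $\tilde G$ have bounded moments of every order. Two histories with the same summary have $\tilde\Delta\le CT^{-(q+1)}$. By (A.5), $\|\tilde\rho\|_2\le CT^{-(q+1/2)}$. The true moments are

$$\mu_\gamma(H)=\int a^\gamma w\,d\tilde\Pi\Big/\int w\,d\tilde\Pi .$$

The denominator is at least $c$, and both integrands have bounded seminorm. Therefore $\Delta\le C\tilde\rho$, and $\delta_S\le CT^{-(q+1/2)}$. ∎

## B Proof of the Converse

Assumption 5.1 is in force, and $T$ is large. Write $\Pi_y$, $\mathbb E_y$, and $\mathrm{Cov}_y$ for the posterior and its moments when $D=y$.

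### B.1 Likelihood and local geometry

The log likelihood is $L_D(a)=\langle D,\mathbf m(a)\rangle-|\mathbf m(a)|^2/2$. Let $\bar L_b$ be the same expression with $D$ replaced by $\mathbf m(b)$. Then $L_D-\bar L_\alpha=\langle v,\mathbf m(\cdot)\rangle$, and the chaining bound verifies Assumption 2.2. In particular,

$$G_1=T^{-1/2}\sup_a|\nabla_a\langle v,\mathbf m(a)\rangle|$$

has bounded moments of every order. A least-squares estimator $\check\alpha$ satisfies

$$c^2T|\check\alpha-\alpha|^2\le|\mathbf m(\check\alpha)-\mathbf m(\alpha)|^2\le2\langle v,\mathbf m(\check\alpha)-\mathbf m(\alpha)\rangle\le2\sqrt T\,G_1|\check\alpha-\alpha| .$$

Hence Assumption 2.1 also holds. This paragraph does not use Assumption 5.1(iii).

Let $f_y(u)$ be the posterior density of $u=\sqrt T(b-\alpha)$, where $b\sim\Pi_y$. Say that $y$ is *$K$-flat* at $\alpha$ if $K^{-1}\le f_y\le K$ on $[-1,1]^k$.

**Lemma B.1 (Local posterior density).** *For each $\epsilon>0$ there is $K$ such that, for all large $T$,*
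$$\mathbb P(\alpha\in A_0,\ D\text{ is not }K\text{-flat at }\alpha)\le\epsilon .$$

*Proof.* Let $\mathcal B_n=\{b\in A:|b-\alpha|_\infty\le n/\sqrt T\}$ for $n\ge1$. By (A.6), $\mathbb E\int T|b-\alpha|^2\,d\Pi_D(b)\le C$. Markov's inequality shows that $\Pi_D(\mathcal B_n)\ge1/2$ and $G_1\le n$, except with probability $C/n^2$. On this event, for $b\in\mathcal B_n$,

$$|L_D(b)-L_D(\alpha)|\le\sqrt T\,G_1|b-\alpha|+CT|b-\alpha|^2\le Cn^2 .$$

The prior density lies in $[c,C]$, so the posterior density varies on $\mathcal B_n$ by a factor that depends only on $n$. The posterior mass of $\mathcal B_n$ lies in $[1/2,1]$. For $\alpha\in A_0$ and large $T$, its volume lies between $2^kT^{-k/2}$ and $(2n)^kT^{-k/2}$. These facts bound $f_D$ above and below on $[-1,1]^k$. Take $n$ large. ∎

For $j\in\{q,q+1\}$, let $U_j(u)=(u^\gamma)_{1\le|\gamma|\le j}$. Let $B_j$ have columns $\partial^\gamma\mathbf m(a)/(\gamma!\,T^{|\gamma|/2})$. For $a\in A_0$, Taylor's theorem and Assumption 5.1(iii) give

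$$\begin{gathered}\mathbf m(a+u/\sqrt T)-\mathbf m(a)=B_jU_j(u)+r_j(u),\\ \sigma_{\min}(B_j)\ge cT^{(1-j)/2},\qquad |r_j(u)|\le CT^{-j/2}|u|^{j+1}.\end{gathered} \tag{B.1}$$

Let $\Sigma(a)$ be the covariance matrix of $\mathbf m(a+u/\sqrt T)$ when $u$ is uniform on $[-1,1]^k$. The covariance matrix of $U_{q+1}(u)$ is a fixed positive definite matrix. For every unit vector $e$ in the column space of $B_{q+1}$, it follows that

$$\{e^\top\Sigma(a)e\}^{1/2}\ge c|B_{q+1}^\top e|-CT^{-(q+1)/2}\ge c'T^{-q/2}.$$

By the Courant–Fischer theorem,

$$\Sigma(a)\text{ has at least }p_{q+1}\text{ eigenvalues of size at least }cT^{-q}. \tag{B.2}$$

### B.2 A regular summary leaves variation in its level sets

**Lemma B.2 (Anti-concentration).** *Let $S$ be $R$-regular. Let $e=e(\alpha)$ be a measurable unit vector, and let $\varphi=\varphi(\alpha,S,\xi)$ be measurable, with $\xi$ independent of $(\alpha,D)$. For every $z>0$,*

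$$\mathbb E\big[\chi\,|(I-P)e|^2\,\mathbf 1\{|\langle e,D\rangle-\varphi|\le z\}\big]\le2z\sqrt{1+2R}.$$

*Proof.* Condition on $(\alpha,\xi)$. The vector field $V(y)=\chi(\alpha,y)(I-P(y))e$, extended by zero outside $O$, is locally Lipschitz and tangent to the level sets of $S$. Let $\mathcal DV=\langle V,v\rangle-\operatorname{div}V$ be its Gaussian divergence. For a field in the Gaussian Sobolev space, $\mathbb E(\mathcal DV)^2\le\mathbb E|V|^2+\mathbb E\|\nabla V\|^2$ [Nua06, Proposition 1.3.1]. After averaging over $\alpha$, this gives $\mathbb E(\mathcal DV)^2\le1+2R$.

Choose a nondecreasing $C^1$ function $\psi$ with $|\psi|\le2z$, with a bounded derivative, and with $\psi'=1$ on $[-z,z]$. If $\varphi$ is smooth in $S$, its derivative along $V$ is zero. Gaussian integration by parts then gives

$$\mathbb E[\psi(\langle e,D\rangle-\varphi)\,\mathcal DV]=\mathbb E[\psi'(\langle e,D\rangle-\varphi)\,\chi\,|(I-P)e|^2].$$

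A measurable $\varphi$ is an almost sure limit of smooth functions under the conditional law of $S$. The identity extends to it by dominated convergence. The left side is at most $2z\sqrt{1+2R}$, and the right side is at least the expectation in the lemma. ∎

The lemma also controls the denominator. Let $e$ be the $t$th coordinate vector $\mathbf e_t$, let $\varphi=\bar m_t$, and average over $t$. Since $T^{-1}\sum_t|(I-P)\mathbf e_t|^2\ge1-p/T\ge1/2$,

$$\frac1T\sum_t\mathbb P(|D_t-\bar m_t|>z)\ge\frac1{2R}-2z\sqrt{1+2R}.$$

Taking $z$ small, and using $J_S\le\|D\|_2^2$, gives

$$c_R\le J_S\le2. \tag{B.3}$$

### B.3 Proof of Theorem 5.3(i)

Draw $D''$ from the law of $D$ given $(\alpha,S)$, conditionally independently of $D$. Then $(\alpha,D'')$ has the law of $(\alpha,D)$, and the two histories have the same summary. Proposition 3.1 applies with $\eta=m$. The triangle inequality through $\Pi_S$ gives

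$$\mathbb E\,\mathsf d(\Pi_D,\Pi_{D''})^2\le4\,\mathbb E\,\mathsf d(\Pi_D,\Pi_S)^2\le4T\,b_S(m). \tag{B.4}$$

Choose orthonormal eigenvectors $e_1(\alpha),\dots,e_{p+1}(\alpha)$ for the $p+1$ largest eigenvalues of $\Sigma(\alpha)$, measurably in $\alpha\in A_0$. Since $P$ has rank at most $p$, we have $\sum_j|(I-P)e_j|^2\ge1$. Each $\langle e_j,D''\rangle$ can be represented as $\varphi_j(\alpha,S,\xi)$, with $\xi$ an independent uniform variable. Summing Lemma B.2 over $j$ gives

$$\mathbb E\big[\chi\,\mathbf 1\{\max_j|\langle e_j,D-D''\rangle|\le z\}\big]\le2(p+1)z\sqrt{1+2R}.$$

Fix $z$ so that the right side equals $1/(2R)$. Since $\mathbb E\chi\ge1/R$, the event

$$\alpha\in A_0,\qquad\max_j|\langle e_j,D-D''\rangle|>z$$

has probability at least $1/(2R)$. Apply Lemma B.1 with $\epsilon=1/(8R)$. With probability at least $1/(4R)$, this event holds and both histories are $K$-flat at $\alpha$.

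On the latter event, $|\sqrt{f_D}-\sqrt{f_{D''}}|\ge|\log(f_D/f_{D''})|/(2\sqrt K)$ on $[-1,1]^k$. The log ratio equals $\langle D-D'',\mathbf m(\alpha+u/\sqrt T)\rangle$ plus a constant. Its mean square is at least its variance. By (B.2) and $p+1\le p_{q+1}$,

$$\mathsf d(\Pi_D,\Pi_{D''})^2\ge\frac{2^k}{4K}(D-D'')^\top\Sigma(\alpha)(D-D'')\ge\frac{cz^2}{K}\,T^{-q}.$$

Now (B.4) gives $b_S(m)\ge c_RT^{-(q+1)}$, and (B.3) completes the proof. ∎

### B.4 Proof of Theorem 5.3(ii)

The map $y\mapsto\mu(y)$ is smooth. Let $O$ be the open set on which its Jacobian has rank $p_q$. Fix $a\in A_0$. For the posterior variable $b$, write $u=\sqrt T(b-a)$ and $U=U_q(u)$. Differentiation of the posterior gives

$$\nabla_y\mathbb E_yf=\mathrm{Cov}_y\{\mathbf m(b)-\mathbf m(a),f\},\qquad|\mathbf m(b)-\mathbf m(a)|\le C|u|. \tag{B.5}$$

Polynomials of degree at most $q$ in $b$ and in $u$ span the same space. By (B.1), the row space of the Jacobian is therefore the column space of

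$$\mathrm{Cov}_y(\mathbf m,U)=\{B_q+W(y)\}\Gamma(y),$$

where $\Gamma=\mathrm{Cov}_y(U)$ and $W=\mathrm{Cov}_y(r_q,U)\Gamma^{-1}$.

Put $Q_1(y)=\mathbb E_y(1+|u|)^{2q+2}$. Let $\omega:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,1]$, and zero on $[2,\infty)$. For a constant $K_1$, define

$$\chi(a,y)=\omega\Big(\frac{Q_1(y)}{K_1}\Big)\,\omega\Big(\frac1{K_1\det\Gamma(y)}\Big).$$

On the support of $\chi(a,\cdot)$, we have $Q_1\le2K_1$ and $\det\Gamma\ge1/(2K_1)$. The entries of $\Gamma$ and of $T^{q/2}\mathrm{Cov}_y(r_q,U)$ involve posterior moments of degree at most $2q+1$. By (B.5), their gradients involve moments of degree at most $2q+2$. Hence, on the support,

$$\|\Gamma^{-1}\|+\|\nabla\Gamma\|\le C,\qquad\|W\|+\|\nabla W\|\le CT^{-q/2},$$

with constants that depend on $K_1$. By (B.1), $\sigma_{\min}(B_q+W)\ge cT^{(1-q)/2}$ for large $T$. The support is thus contained in $O$.

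If $P$ projects onto the columns of a full-rank matrix $\mathbf B$, then $\partial P$ equals $(I-P)(\partial\mathbf B)\mathbf B^+$ plus its transpose. Since $B_q$ does not depend on $y$,

$$\|\nabla P\|\le\frac{2\|\nabla W\|}{\sigma_{\min}(B_q+W)}\le CT^{-1/2}.$$

Moreover, $|\nabla\chi|\le C\,\mathbb E_y(1+|u|)^{2q+3}$ by (B.5). At $(a,y)=(\alpha,D)$, this bound has a bounded second moment by (A.6).

It remains to bound $\mathbb E\chi$ below. If $D$ is $K$-flat at $\alpha$, then $\Gamma$ is at least $2^k/K$ times the covariance matrix of $U$ under the uniform law on $[-1,1]^k$. Also, $\mathbb EQ_1\le C$. Lemma B.1 and Markov's inequality give $\mathbb E\chi\ge\mathbb P(\alpha\in A_0)/2$ for a large fixed $K_1$. Thus $\mu$ is $R_0$-regular.

Finally, $\delta_S=0$ for $S=\mu(H)$. The deterministic-covariate case of Theorem 4.1 gives $|b_S(h)|\le CT^{-(q+1)}$, and (B.3) bounds $J_S$ below. ∎

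### B.5 Proofs of Theorem 5.3(iii) and Corollary 5.4

If $S_t$ omits $D_t$, then $v_t$ is independent of $(\alpha,S_t)$, so $\mathbb E[D_t\mid S_t]=\mathbb E[m(x_t,\alpha)\mid S_t]$. At $h=m$, the score bias is

$$\frac1T\sum_t\mathbb E\operatorname{Var}\{m(x_t,\alpha)\mid S_t\}\ge\frac1T\,\mathbb E\operatorname{tr}\mathrm{Cov}_D(\mathbf m).$$

If $\alpha\in A_0$ and $D$ is $K$-flat, the trace is at least $2^kK^{-1}\operatorname{tr}\Sigma(\alpha)$. Assumption 5.1(ii) gives $\operatorname{tr}\Sigma(\alpha)\ge c$. By Lemma B.1, the bias is at least $c/T$. The denominator is at most 2, which proves part (iii).

For Corollary 5.4, the displayed difference of risks equals $\delta_S^2$ with $q=1$. If $\delta_S=o(T^{-1/2})$, Theorem 4.1 gives $\sup_h|b_S(h)|=o(T^{-1})$. Conversely, suppose that $b_S(m)=o(T^{-1})$, and put $\mathsf d=\mathsf d(\Pi_H,\Pi_S)$. Proposition 3.1 gives $\mathbb E\mathsf d^2\to0$. Since $\bar a-a_S=\int(a-a_S)\,d(\Pi_H-\Pi_S)$, inequality (A.1) gives

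$$\delta_S^2\le2\,\mathbb E\Big[\mathsf d^2\int|a-a_S|^2\,d(\Pi_H+\Pi_S)\Big]\le4(\mathbb E\mathsf d^4)^{1/2}\|\alpha-a_S\|_4^2=o(T^{-1}).$$

The last step uses $\mathsf d^4\le2\mathsf d^2$. ∎

## C Proofs for Feasible Inference

### C.1 Proof of Theorem 6.2

Fix a fold and condition on its training data. For an evaluated unit, put

$$u_t=m(X_t,\alpha)-\hat m(X_t,S),\qquad w_t=h(X_t,\alpha)-\hat g(X_t,S).$$

Its score at $\theta_0$ is

$$\psi=\frac1T\sum_t(v_t+u_t)(\varepsilon_t+w_t)=\frac\Phi{\sqrt T}+\mathcal R,\qquad \mathcal R=\frac1T\sum_t(u_t\varepsilon_t+v_tw_t+u_tw_t).$$

*Mean of the remainder.* By (2.2), every term containing $\varepsilon_t$ has mean zero. The definitions of $\bar m$ and $\bar h$ then give

$$\mathbb E\mathcal R=b_S(h)+\mathbb E\big[\{(\bar m-\hat m)(\bar h-\hat g)\}(X_\tau,S)\big].$$

The second term is $o_p((NT)^{-1/2})$ by Assumption 6.1(iii). Theorem 4.1 applies to the trained summary and gives

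$$\sqrt{NT}\,|b_S(h)|\le C\big(\sqrt{N\log T}+\sqrt{NT}\,\delta_S\big)(\delta_S+r_T).$$

Assumption 6.1(ii) and $T=O(N)$ imply $\sqrt T\delta_S=o_p(1)$. The right side is therefore $O_p\{\sqrt{N\log T}(\delta_S+r_T)\}$. This is $o_p(1)$ under the growth condition that corresponds to $r_T$.

*Second moment of the remainder.* Assumption 6.1(i) and Hölder's inequality give

$$\mathbb E\Big(\frac1T\sum_tu_t\varepsilon_t\Big)^2\le\frac{Ce_m^2}T,\qquad \mathbb E\Big(\frac1T\sum_tu_tw_t\Big)^2\le e_m^2e_h^2 .$$

For each possible value $s$ of the summary, define the vector $w(s)=(h(X_t,\alpha)-\hat g(X_t,s))_t$. It is a function of $\alpha$ and the covariates. By Assumption 2.1(ii), $\zeta_s=\langle v,w(s)\rangle/|w(s)|$ is sub-Gaussian with variance proxy $\sigma^2$, where $0/0=0$. There are at most $T^C$ values, so $\mathbb E\max_s\zeta_s^4\le C\log^2T$. Consequently,

$$\mathbb E\Big(\frac1T\sum_tv_tw_t\Big)^2=\frac1T\,\mathbb E\Big[\zeta_S^2\,\frac1T\sum_tw_t^2\Big]\le\frac{C\log T}T\,e_h^2 .$$

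Assumption 6.1(iv) now gives $T\,\mathbb E\mathcal R^2=o_p(1)$.

*Limit distribution.* Units in a fold are conditionally independent. Chebyshev's and Markov's inequalities, applied to each fold, give

$$\sqrt{\frac TN}\sum_i\mathcal R_i=o_p(1),\qquad\frac TN\sum_i\mathcal R_i^2=o_p(1).$$

The residuals $v_t$ have bounded fourth moments and $e_m=o_p(1)$, so $\hat J=V_T+o_p(1)$. Since $\hat\theta-\theta_0=(N\hat J)^{-1}\sum_i\psi_i$, the stated expansion follows. Lyapunov's theorem and Assumption 6.1(i) give

$$(N\,\mathbb E\Phi^2)^{-1/2}\sum_i\Phi_i\rightsquigarrow\mathcal N(0,1).$$

For the standard error, $\hat\psi_i-\psi_i=-(\hat\theta-\theta_0)T^{-1}\sum_t(v_{it}+u_{it})^2$. Hence $(T/N)\sum_i(\hat\psi_i-\psi_i)^2=O_p(N^{-1})$. It follows that

$$\frac TN\sum_i\hat\psi_i^2=\frac1N\sum_i\Phi_i^2+o_p(1)=\mathbb E\Phi^2+o_p(1).$$

Thus $\hat\sigma^2=\mathbb E\Phi^2/V_T^2+o_p(1)$, and Slutsky's theorem completes the proof. ∎

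### C.2 Proof of Proposition 6.3

We use the following result [GKKW02, Theorem 11.3]. Suppose that a regression function $f_0$ is bounded by $\beta$ and that the conditional variance of the response is at most $\beta^2$. Let $\hat f$ be the least-squares fit over a $K$-dimensional linear space $\mathcal V$, based on $n$ independent observations and truncated at $\pm\beta$. Then

$$\mathbb E\|\hat f-f_0\|_2^2\le C\beta^2\,\frac{K(1+\log n)}n+8\inf_{f\in\mathcal V}\|f-f_0\|_2^2 .$$

Set $\beta^2=C_0\log(nT)/T'$. Truncate each component of $\Lambda-\check\mu(H)$ at $\pm\beta$, and apply this estimator to each truncated component. Let $f_0$ collect their regression functions. For a sufficiently large constant $C_0$, Jensen's inequality and (6.1) give

$$\|f_0-(\mu-\check\mu)\|_2^2\le\mathbb E\big[|\Lambda-\check\mu|^2\,\mathbf 1\{|\Lambda-\check\mu|>\beta\}\big]\le\frac C{nT}.$$

Define $\hat\mu$ as $\check\mu+\hat f$ clipped to $[0,1]^{p_q}$. Clipping cannot increase the error, because $\mu$ lies in this cube. The quoted result and the triangle inequality give the bound. ∎
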